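\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\Oh}{\mathcal O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}{\noindent Proof.\quad}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Plasma surface tension and the dispersion of edge waves for the $\nu=1/3$ Laughlin droplet in a weak trap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero modes of Haldane's pseudopotential Hamiltonian at filling $\nu=1/m$ are the edge excitations of a Laughlin droplet, and a radial trap lifts their degeneracy. We study this splitting for large droplets, to first order in the trap. The results hold for odd $m$ whenever the pseudopotential has a spectral gap uniform in the particle number $N$. By a recent theorem this is the case for $m=3$. For every trap whose anharmonic part grows at most polynomially with the distance to the edge, the mean frequency of an edge wave of small wave number $q$ contains no Benjamin--Ono term $q|q|$. For a slowly varying trap, the coefficient of $q^3$ is an explicit multiple of the surface tension of the classical two-dimensional one-component plasma at $\Gamma=2m$. This surface tension is shown to exist and to be given by the second moment of the edge density. For the same slowly varying traps, and at each fixed excess angular momentum, the Hamiltonian agrees up to $\Oh(N^{-2})$ with the quantum Korteweg--de Vries Hamiltonian that Nardin and Carusotto inferred from simulations. Their fitted dispersion constant is thereby identified.
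\end{abstract}

\section{Introduction}
A droplet of $N$ electrons at filling fraction $\nu=1/m$, with $m$ odd, is modelled by Laughlin's wave function \cite{La83}
\begin{equation}\label{Psi}
\Psi_N=\frac1{\sqrt{N!\,Z_N}}\prod_{j<k}(z_j-z_k)^m,\qquad
Z_N=\frac1{N!}\int_{\mathbb C^N}\prod_{j<k}|z_j-z_k|^{2m}\prod_{j}e^{-|z_j|^2}\frac{d^2z_j}{\pi}.
\end{equation}
The Gaussian factor has been put into the measure, and the magnetic length is $l_B=1/\sqrt2$. To leading order the density $\rho_N(r)$ equals $\rho_b\chi_{r<R}$, where $\rho_b=1/\pi m$, $R=\sqrt{mN}$, and $\chi$ denotes an indicator function. The integral $Z_N$ also describes the two-dimensional one-component plasma at coupling $\Gamma=2m$ in soft disk geometry, whose dimensionless free energy is
\begin{equation}\label{FN}
\beta F_N=-\log(\pi^NZ_N)+\Gamma N^2\big(\tfrac12\log R-\tfrac38\big).
\end{equation}
Can, Forrester, T\'ellez and Wiegmann \cite{CFTW15} investigated two static features of the edge of this plasma. One is the double layer in the density. The other is the surface tension $\sigma$ (there written $\beta\mu$), the coefficient of $2\pi R$ in the expected large $N$ expansion of $\beta F_N$. Our aim is to find what these two quantities imply for the motion of the edge.

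The edge excitations are the products of $\Psi_N$ with symmetric polynomials. They are the zero modes of Haldane's pseudopotential interaction $H$ \cite{Ha83}. Let $\Pi$ be the projection onto them. When a radial trap $V$ is weak compared with the interaction, their energies are the eigenvalues of
\begin{equation}\label{K}
K=\Pi\sum_{j=1}^NV(|z_j|)\,\Pi .
\end{equation}
The state $\Psi_N$ is an eigenvector of $K$, with eigenvalue $E_0$ say. An edge wave of wave number $q=k/R$ is created by the power sum $p_k=\sum_jz_j^k$, and its mean frequency is
\begin{equation}\label{om}
\omega_k=\frac{\la p_k\Psi_N,(K-E_0)\,p_k\Psi_N\ra}{\|p_k\Psi_N\|^2}.
\end{equation}

In Wen's chiral Luttinger liquid \cite{We90}, $\omega_k$ is linear in $k$. There are two competing proposals for the first correction. Starting from a phenomenological hydrodynamic Hamiltonian, Wiegmann \cite{Wi12} argued that the double layer produces a term $q|q|$, so that the edge obeys a quantum Benjamin--Ono equation; see also \cite{CFTW14}. Fern, Bondesan and Simon \cite{FBS18}, building on \cite{DRR12}, conjectured instead that the edge Hamiltonian is local, which excludes such a term. Nardin and Carusotto \cite{NC23} simulated (\ref{K}) and found a correction of order $q^3$. They described their data by a quantum Korteweg--de Vries Hamiltonian containing one fitted constant $\beta_\nu$, and left open the explanation of its value. Capillary and Korteweg--de Vries dynamics have also been derived from effective field theories \cite{CTZ96,MG24}. We know of no proof of either proposal for $m>1$.

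We settle this question for the model (\ref{K}), assuming that $H$ has a spectral gap uniform in $N$. For $m=3$ the assumption follows from the main inequality of the preprint \cite{OA26}, as recalled in Section \ref{S2}. For larger odd $m$ it remains a hypothesis. Let $V(r)=R^2v(r^2/R^2)$, where $v$ is a fixed function of polynomial growth which is smooth near $1$. Our main result, Theorem \ref{T3}, states that
\begin{equation}\label{main}
\omega_k=k\omega_1-\frac{3\pi m}{4}\,\sigma\,v''(1)\,\frac{k(k^2-1)}{R^3}+\Oh\Big(\frac{k^4}{R^4}\Big)
\end{equation}
uniformly for $1\le k\le cR$, with some $c>0$. The factor $k(k^2-1)$ is the one familiar from capillary waves on a circular drop. Here the interaction energy vanishes on all the states concerned, and the tension which appears is that of the classical plasma. The absence of a term $q|q|$ is proved more generally, for all traps whose anharmonic part is polynomially bounded in $|r-R|$. For the traps in (\ref{main}), Theorem \ref{T2} gives the whole operator $K-E_0$ at each fixed excess angular momentum, up to $\Oh(N^{-2})$. It has the form proposed in \cite{NC23}, with $\beta_\nu=3\pi\sigma l_B/2\nu$.

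The existence of $\sigma$ is part of what has to be shown. The fluctuation theorems of \cite{LS18,BBNY19} concern leading order, and the free energy expansion of \cite{Se23} has an error $\Oh(N^{3/4}\log N)$, which exceeds the surface term. We do not prove that $\sigma\ne0$; the numerical value in \cite{CFTW15} is $\sigma\approx0.233\sqrt{\rho_b}$ at $\Gamma=6$. Nor do we treat long range interactions, or the phenomenological Hamiltonian of \cite{Wi12} itself.

In Section \ref{S2} the gap is used, by the method of Hastings and Koma \cite{HK06}, to show that the density projected onto the zero modes is a local operator. In Section \ref{S3} we combine this with the elementary fact that there is only one zero mode with one unit of excess angular momentum, and deduce that local averages vary only near the edge. In Section \ref{S4} the same fact yields three sum rules. The first cancels the Benjamin--Ono term against a contribution from the bulk. The other two express the cubic term through the second moment of the edge density. In Section \ref{S5} this moment is identified with $\sigma$ by comparing droplets of consecutive sizes. The spectrum and the dispersion law follow in Section \ref{S6}, where they are also compared with numerical data.

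\section{Pseudopotential viewpoint}\label{S2}
\subsection{Zero modes and the gap}
The lowest Landau level has the orthonormal basis $z^l/\sqrt{l!}$, $l\ge0$. Let $\psi_l$ be the corresponding annihilation operators on the fermionic Fock space, and let $L=\sum l\,\psi_l^*\psi_l$ be the angular momentum. The operator $H$ is the sum, over all pairs of particles, of the projection onto relative angular momentum less than $m$. Its kernel $\mathcal L$ is spanned by the products of the $\Psi_N$ with symmetric polynomials, and $\Pi$ is the projection onto $\mathcal L$. The degree of the symmetric polynomial is called the level. Each level of each $N$-particle sector is finite dimensional, and
\begin{equation}\label{levels}
\text{no level is negative;}\quad \text{levels $0$ and $1$ are spanned by $\Psi_N$ and $p_1\Psi_N$.}
\end{equation}
Since $p_1^*=\sum_j\partial/\partial z_j$, we have $\|p_1\Psi_N\|^2=N$.

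Throughout the paper $m$ is odd, and we assume that
\begin{equation}\label{gap}
H^2\ge\gamma H\quad\text{on the Fock space, for some }\gamma>0 .
\end{equation}
For $m=1$ this is trivial. For $m=3$ let $H_Q$ be the analogous Hamiltonian on the sphere with flux $Q$, with coefficient one for each pair projection. It is proved in \cite{OA26} that there is a fixed $\gamma>1/25$ such that $H_Q^2\ge\gamma H_Q$ on the whole lowest Landau level Fock space, for all sufficiently large $Q$. This implies (\ref{gap}). Indeed, in a scaled stereographic coordinate the one-particle space consists of the polynomials of degree at most $Q$, with orthogonal monomials and $\|z^l\|^2=Q^l/\binom Ql\to l!$. The pair projection is the orthogonal projection whose kernel consists of the multiples of $(z_1-z_2)^3$. Hence $H_Q\to H$ on the finite dimensional space of any fixed particle number and degree, and the inequality passes to the limit.

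We write $\la X\ra=\la\Psi_N,X\Psi_N\ra$, and often omit the index $N$, which is taken large. The positive constants $C,c$ may change from line to line. They, and the constants implied by $\Oh$, never depend on $N$.

\subsection{Locality of the projected density}
The magnetic translations $T_z=\exp(\bar zp_1-zp_1^*)$ commute with $H$. For an operator $X$ put $X(z)=T_zXT_z^*$. Then $\psi_0(z)=e^{-|z|^2/2}\sum_lz^l\psi_l/\sqrt{l!}$, and we define on $\mathcal L$
$$
\tilde\psi(z)=\Pi\psi_0(z)\Pi,\qquad D(z)=\pi^{-1}\Pi\psi_0(z)^*\psi_0(z)\Pi .
$$
The operator $D(z)$ is bounded and is Lipschitz in $z$ in norm. Also $\la D(z)\ra=\rho(|z|)$ and $K=\int V(|z|)D(z)\,d^2z$. The following is proved in Appendix \ref{AA}; here $[\ ,\ ]_+$ is the anticommutator.

\begin{lemma}\label{L1}
We have
$$
\|[D(z),D(w)]\|+\|[\tilde\psi(z),D(w)]\|+\|[\tilde\psi(z),\tilde\psi(w)^*]_+\|\le Ce^{-c|z-w|}.
$$
\end{lemma}

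It follows that
\begin{equation}\label{nest}
\big\|[D(z_1),[D(z_2),\dots,[D(z_{j-1}),D(z_j)]\cdots]]\big\|\le Ce^{-c\,{\rm diam}\{z_1,\dots,z_j\}} .
\end{equation}
To see this, let $d_a=\min_{b>a}|z_a-z_b|$. The left side is $\Oh(e^{-cd_a})$ for each $a<j$, and the diameter is at most $\sum d_a$. Here and below, several exponential bounds on one quantity are combined by taking their geometric mean.

Call a bounded operator $X$ on $\mathcal L$ \emph{local} if it conserves the particle number and $\|[D(w),X]\|\le Ce^{-c|w|}$. Call it a \emph{field of spin $s$} if moreover $e^{i\theta L}Xe^{-i\theta L}=e^{is\theta}X$, and $\|X(z)\Phi\|+\|X(z)^*\Phi\|$ decays exponentially in $|z|$ for each polynomial $\Phi\in\mathcal L$. Thus $D=D(0)$ is a field of spin $0$. For a field $X$ and a polynomial $f$ in $z,\bar z$ we put
$$
X[f]=\int f(z/R)X(z)\,d^2z .
$$
This operator maps polynomial zero modes to polynomial zero modes, and identities between unbounded operators are understood on these states. In particular $P_k:=D[z^k]$ is multiplication by $p_k/R^k$, and its adjoint in $\mathcal L$ is $P_k^*=D[\bar z^k]$.

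For $\alpha=(\alpha_1,\alpha_2)$ write $w^\alpha=w^{\alpha_1}\bar w^{\alpha_2}$ and $\partial^\alpha=\partial^{\alpha_1}\bar\partial^{\alpha_2}$, and set
$$
\{f,g\}_j=\bar\partial^jf\,\partial^jg-\partial^jf\,\bar\partial^jg,\qquad
\delta_\alpha X=\frac1{\alpha!}\int w^\alpha[D(w),X]\,d^2w .
$$
The next lemma, proved in Appendix \ref{AB}, shows how the lowest Landau level density algebra of \cite{GMP86} is modified by the projection $\Pi$.

\begin{lemma}\label{L2}
If $X$ is a field of spin $s$, then $\delta_\alpha X$ is a field of spin $s+\alpha_1-\alpha_2$, and for polynomials $f,g$
\begin{equation}\label{DX}
[D[f],X[g]]=R^{-2}X[\{f,g\}_1]+\sum_{|\alpha|\ge2}R^{-|\alpha|}(\delta_\alpha X)[g\,\partial^\alpha f].
\end{equation}
If $s=0$ then $\delta_{(1,1)}X=0$. Furthermore there are fields $\Theta$ and $X_{\alpha\alpha'}$, independent of $N$, such that
\begin{equation}\label{DD}
[D[f],D[g]]=\frac{D[\{f,g\}_1]}{R^2}+\frac{\Theta[\{f,g\}_2]}{R^4}
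+\sum_{|\alpha|+|\alpha'|\ge5}\frac{X_{\alpha\alpha'}[\partial^\alpha f\,\partial^{\alpha'}g]}{R^{|\alpha|+|\alpha'|}} .
\end{equation}
The spin of $\Theta$ is $0$, and that of $X_{\alpha\alpha'}$ has the parity of $|\alpha|+|\alpha'|$.
\end{lemma}

\section{Localization at the edge}\label{S3}
\subsection{Averages of local operators}
The ring operator
$$
U_k(r)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\theta}D(re^{i\theta})\,d\theta
$$
raises the level by $k$. For any $X$ conserving the particle number we have $\bar\partial X(z)=[p_1,X(z)]$ and $\partial X(z)=-[p_1^*,X(z)]$. In particular $\la p_1^*U_1(r)\ra=-\rho'(r)/2$, so by (\ref{levels})
\begin{equation}\label{ring}
U_{-1}(r)\Psi=0,\qquad U_0(r)\Psi=\rho(r)\Psi,\qquad U_1(r)\Psi=-\frac{\rho'(r)}{2N}\,p_1\Psi .
\end{equation}
An infinitesimal translation of the whole droplet can therefore be produced by an operator supported on a single circle. We will also use
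\begin{equation}\label{occ}
\pi\rho_N(r)=e^{-r^2}\sum_{l\le m(N-1)}n_l\,\frac{r^{2l}}{l!},\qquad 0\le n_l=\la\psi_l^*\psi_l\ra\le1,
\end{equation}
together with
\begin{equation}\label{mom}
\int\rho\,d^2z=N,\qquad \int|z|^2\rho\,d^2z=\la L\ra+N=\tfrac m2N(N-1)+N .
\end{equation}

\begin{lemma}\label{L3}
If $X$ is local then $|\nabla\la X(z)\ra|\le Ce^{-c||z|-R|}$, where $C,c$ depend on $X$ only through the constants in its locality bound. If also $\la X(z)\ra\to0$ as $z\to\infty$, then
\begin{equation}\label{step}
\la X(z)\ra=\la X\ra\chi_{|z|<R}+\Oh(e^{-c||z|-R|}).
\end{equation}
\end{lemma}

\pf Let $z=|z|e^{i\varphi}$. Since $\bar\partial\la X(z)\ra=-\la X(z)p_1\ra$, equation (\ref{ring}) gives, for every $r>0$,
$$
\frac{\rho'(r)}{2N}\,\bar\partial\la X(z)\ra=\la X(z)U_1(r)\ra=\big\la[X(z),U_1(r)-e^{i\varphi}U_0(r)]\big\ra .
$$
The right side is bounded by $C\int|e^{i\theta}-e^{i\varphi}|\,e^{-c|re^{i\theta}-z|}d\theta$. As
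\begin{equation}\label{geom}
|re^{i\theta}-z|\ge\tfrac12\big|r-|z|\big|+\tfrac14r|e^{i\theta}-e^{i\varphi}|,
\end{equation}
this is $\Oh(r^{-2}e^{-c|r-|z||})$. The same applies to $X^*$. With $\mu(r)=-\pi r^2\rho'(r)/N$ we obtain
\begin{equation}\label{key}
|\mu(r)|\,|\nabla\la X(z)\ra|\le Ce^{-c|r-|z||}.
\end{equation}
It remains to find $r_*=R+\Oh(1)$ with $|\mu(r_*)|\ge c$.

By (\ref{mom}), $\int_0^\infty\mu\,dr=1$ and $\int_0^\infty r^2\mu\,dr=R^2+2-m$. By (\ref{occ}), $|\mu(r)|\le Ce^{-cr^2}$ for $r\ge2R$. Let $M=|\mu(r_*)|$ be the maximum of $|\mu|$ on $[0,2R]$. The case $X=D$ of (\ref{key}) gives $M|\mu(r)|\le Ce^{-c|r-r_*|}$ on this interval, and hence $|\mu(r)|^3\le CMe^{-c|r-r_*|}$. Taking cube roots and integrating shows $M\ge c$. Thus $|\mu(r)|\le Ce^{-c|r-r_*|}$, so the second moment of $\mu$ is $r_*^2+\Oh(r_*+1)$. This forces $r_*=R+\Oh(1)$. Finally, (\ref{step}) follows by integrating the gradient along a ray, from the origin or from infinity. \epf

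Let $\kappa_j(z_1,\dots,z_j)$ denote the average of the nested commutator in (\ref{nest}).

\begin{lemma}\label{L4}
For each $j\ge2$,
$$
|\kappa_j(z_1,\dots,z_j)|\le C\exp\Big(-c\,{\rm diam}\{z_1,\dots,z_j\}-c\sum_a\big||z_a|-R\big|\Big).
$$
\end{lemma}

\pf By (\ref{nest}) it suffices to obtain decay in $||z_1|-R|$. The operator $X=[D(-w),D(w)]$ is local uniformly in $w$, again by (\ref{nest}). Rotation through $\pi$ shows that $\la X\ra=0$. So (\ref{step}) gives the case $j=2$.

Next, the level $k$ component of $D(r)\Psi$ is $U_k(r)\Psi$. Therefore
$$
\|(D(r)-\rho(r))\Psi\|^2=\sum_{k\ge1}\la[U_{-k}(r),U_k(r)]\ra
=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\theta}}{1-e^{i\theta}}\,\kappa_2(r,re^{i\theta})\,d\theta .
$$
The last step is Abel summation, which is justified by the Lipschitz bound $|\kappa_2(r,re^{i\theta})|\le Cr|\theta|$. Combining this bound with the case $j=2$ gives $|\kappa_2(r,re^{i\theta})|\le C(r|\theta|)^{1/2}e^{-cr|\theta|-c|r-R|}$, so the integral is $\Oh(e^{-c|r-R|})$. For general $j$ we have $\kappa_j=\la[D(z_1)-\rho(|z_1|),Y]\ra$ with $Y$ bounded, and the result follows. \epf

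\subsection{Removal of a particle}
We will repeatedly use the following consequence of Hermite's interpolation formula. Suppose $\phi$ is analytic and bounded on a fixed disk about $0$, uniformly in $N$. Let $\zeta_1,\dots,\zeta_J=\Oh(1/R)$, with repetitions allowed, and let $\phi_J$ be the polynomial of degree less than $J$ interpolating $\phi$ at these points. Then
\begin{equation}\label{interp}
\phi(\zeta)=\phi_J(\zeta)+\xi(\zeta)\prod_{i=1}^J(\zeta-\zeta_i),
\end{equation}
where $\xi$ is analytic and uniformly bounded on a smaller disk.

Let $X$ be a bounded operator on $\mathcal L$ which lowers the particle number by one, and let $X^\theta=e^{-i\theta L}Xe^{i\theta L}$. Denote by $X_j$ the part of $X$ which lowers $L$ by $mN-j$, and put
\begin{align}
g_X(j)&=\|X_j\Psi_{N+1}\|^2+\|X_j^*\Psi_{N+1}\|^2\nonumber\\
&=\frac1{2\pi}\int_{-\pi}^\pi e^{-i(mN-j)\theta}\la\Psi_{N+1},[X^\theta,X^*]_+\Psi_{N+1}\ra\,d\theta .\label{gX}
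\end{align}
The two vectors in the first line have levels $j$ and $-j-m$. Hence $g_X(j)=0$ for $-m<j<0$, and $g_X(0)=|\la\Psi_N,X\Psi_{N+1}\ra|^2$. Suppose that
\begin{equation}\label{anti}
\|[X^\theta,X^*]_+\|\le Ae^{-cR|\theta|},\qquad|\theta|\le\pi .
\end{equation}
Then (\ref{gX}) shows that $g_X(j)=AR^{-1}\phi(j/R)$, where $\phi$ is analytic and uniformly bounded in a fixed strip around the real axis. Applying (\ref{interp}) at the $m-1$ zeros gives
\begin{equation}\label{ope}
|\la\Psi_N,X\Psi_{N+1}\ra|^2\le CAR^{-m}.
\end{equation}

By Lemma \ref{L1}, the choice $X=\tilde\psi(R)$ satisfies (\ref{anti}) with $A$ constant. In this case we write $g$ for $g_X$. From (\ref{Psi}),
$$
\psi_0(z)\Psi_{N+1}=\sqrt{Z_N/Z_{N+1}}\;e^{-|z|^2/2}\prod_{i=1}^N(z-z_i)^m\,\Psi_N .
$$
Define $\epsilon_N>0$ and symmetric polynomials $h_j$ by
\begin{equation}\label{hj}
\epsilon_N^2=e^{-R^2}R^{2mN}\frac{Z_N}{Z_{N+1}},\qquad
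\sum_{j\ge0}h_jt^j=\prod_{i=1}^N\Big(1-\frac{tz_i}R\Big)^m=\exp\Big(-m\sum_{k\ge1}\frac{t^kP_k}k\Big).
\end{equation}
Then $\tilde\psi(R)\Psi_{N+1}=\epsilon_N\sum_jh_j\Psi_N$, and
\begin{equation}\label{gval}
g(j)=\epsilon_N^2\|h_j\Psi_N\|^2\quad(j\ge0),\qquad
g(-m)=\epsilon_N^2\,\frac{R^{2m}Z_{N+1}^2}{Z_NZ_{N+2}} .
\end{equation}
The second formula holds because $g(-m)=|\la\Psi_{N+1},\psi_0(R)\Psi_{N+2}\ra|^2$, by (\ref{levels}). The link between the outermost orbital and a ratio of partition functions is the one used in \cite[Appendix C]{CFTW15}. What locality adds is that one analytic function interpolates all the values (\ref{gval}).

\begin{lemma}\label{L5}
We have $\epsilon_N\ge N^{-C}$, and
\begin{equation}\label{rho}
\rho_N(r)=\rho_b\chi_{r<R}+\Oh(e^{-c|r-R|}).
\end{equation}
\end{lemma}

\pf By (\ref{step}) and (\ref{mom}), equation (\ref{rho}) holds with $\rho_b$ replaced by $\rho_N(0)$, and $\rho_N(0)=\rho_b+\Oh(1/R)$.

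Suppose that along a sequence $\epsilon_N$ decays faster than every power of $N$. On a fixed level each variable has degree at most $mN+\Oh(1)$, so $P_k$ has norm $\Oh(N)$ there. By (\ref{gval}), $g(j)$ then decays faster than every power for each fixed $j\ge0$. By (\ref{interp}), every locally uniform limit of the functions $\phi$ vanishes to infinite order at $0$. Montel's theorem now shows that $\phi\to0$ locally uniformly in the strip.

For $j\ge0$ and $l=mN-j$ we have $g(j)=n_le^{-R^2}R^{2l}/l!$, where $n_l$ refers to $\Psi_{N+1}$. It follows that $n_l\to0$ uniformly for $|l-mN|\le aR$, for every fixed $a$. By (\ref{occ}), $\rho_{N+1}(R-y)\to0$ for every fixed $y$. For large $y$ this contradicts the first paragraph. Hence $\epsilon_N\ge N^{-C}$.

Since $\Psi_N$ and $\Psi_{N+1}$ are eigenvectors of $D(0)$, Lemma \ref{L1} gives
$$
\epsilon_N\big(\rho_{N+1}(0)-\rho_N(0)\big)=\la\Psi_N,[\tilde\psi(R),D(0)]\Psi_{N+1}\ra=\Oh(e^{-cR}).
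$$
Dividing by $\epsilon_N$ and summing over $N$ shows $\rho_N(0)=\rho_b+\Oh(e^{-cR})$. \epf

\section{Sum rules and large $N$ expansions}\label{S4}
\subsection{Introductory remarks}
In this section all test functions are fixed polynomials, and $x=|z|^2$. By (\ref{rho}) the second moment
\begin{equation}\label{sigN}
\sigma_N=4\int_0^\infty(r-R)^2\big(\rho_N(r)-\rho_b\chi_{r<R}\big)\,dr
\end{equation}
is bounded. We abbreviate $\tau=\pi\sigma_N$. Expand a polynomial $G(x)$ about $x=1$. The constant and linear terms can be integrated against $\rho-\rho_b\chi_{r<R}$ exactly by (\ref{mom}), and the others are controlled by (\ref{rho}). The result is
\begin{equation}\label{one}
\la D[G]\ra=\frac{R^2}m\int_0^1G\,dx+d\,G'(1)+\frac\tau R\,G''(1)+\Oh(R^{-2}),\qquad d=\frac1m-\frac12 .
\end{equation}
The term containing $d$ is the double layer.

For a field $X$ of spin $s$ we have $\la X(re^{i\theta})\ra=e^{is\theta}\la X(r)\ra$. In particular $\la X\ra=0$ unless $s=0$. By (\ref{step}),
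\begin{equation}\label{avg}
\la X[f]\ra=R^2\la X\ra\int_{|z|<1}f\,d^2z+R\,e(X)\int_{-\pi}^\pi f(e^{i\theta})e^{is\theta}\frac{d\theta}{2\pi}+\Oh(1),
\end{equation}
where $e(X)=2\pi\int_0^\infty(\la X(r)\ra-\la X\ra\chi_{r<R})\,dr$ is bounded. Only three such constants will matter, namely
$$
\eta=\pi\la\Theta\ra,\qquad e_0=e(\Theta),\qquad e_2=e(\delta_{(0,2)}\Theta).
$$
They are bounded, but may depend on $N$.

Let $f=\bar z^kA(x)$ and $g=z^kB(x)$ with $k\ge1$. Direct differentiation gives
\begin{equation}\label{br}
G_1:=\{f,g\}_1=k(x^kAB)',\quad
G_2:=\{f,g\}_2=x^{2-k}(x^kA)''(x^kB)''-x^{k+2}A''B'' .
\end{equation}
We now average (\ref{DD}). The fields with $|\alpha|+|\alpha'|=5$ have odd spin, so by (\ref{avg}) they contribute $\Oh(R^{-4})$, as do all later terms. Thus
\begin{align}
\la[D[f],D[g]]\ra={}&\frac km A(1)B(1)+\frac1{R^2}\Big(d\,G_1'(1)+\eta\int_0^1G_2\,dx\Big)\nonumber\\
&+\frac1{R^3}\big(\tau G_1''(1)+e_0G_2(1)\big)+\Oh(R^{-4}).\label{two}
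\end{align}
If $A$ has degree at most one, then $\partial^2f=0$, and (\ref{DX}) gives in the same way
\begin{equation}\label{twoT}
\la[D[f],\Theta[g]]\ra=\eta kA(1)B(1)+\frac1R\big(e_0G_1(1)+e_2B(1)(x^kA)''(1)\big)+\Oh(R^{-2}).
\end{equation}

\subsection{Three sum rules and the mean frequency}
\begin{lemma}\label{L6}
We have
\begin{equation}\label{sum}
\eta=-d+\Oh(R^{-2}),\qquad e_0=-\tfrac32\tau+\Oh(R^{-1}),\qquad e_2=-\tfrac12e_0+\Oh(R^{-1}).
\end{equation}
\end{lemma}

\pf Take $k=1$. By (\ref{levels}) the vector $D[zB]\Psi$ is a multiple of $P_1\Psi$, whose squared norm is $1/m$. Their inner product is given by (\ref{two}) with $A=1$. Hence $\|D[zB]\Psi\|=\Oh(R^{-2})$ whenever $B(1)=0$. Likewise (\ref{twoT}) shows that $\|\Theta[z]\Psi\|=\Oh(1)$.

Suppose $A$ is real and $A(1)=0$. As $D[f]\Psi=0$, the left sides of (\ref{two}) and (\ref{twoT}) are the inner products of $D[zA]\Psi$ with $D[g]\Psi$ and $\Theta[g]\Psi$. The first is therefore $\Oh(R^{-4})$ if $B(1)=0$, and the second is $\Oh(R^{-2})$ if $B=1$.

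Put $u=x-1$ and $A=u$. For $B=u^2$ we have $G_1=3u^2+4u^3$ and $G_2=12x^2-8x$, so (\ref{two}) gives $6\tau+4e_0=\Oh(R^{-1})$. For $B=u$ we have $G_1=2u+3u^2$ and $G_2=4x$, which gives $2d+2\eta+(6\tau+4e_0)/R=\Oh(R^{-2})$. For $B=1$ we have $G_1=2x-1$, and (\ref{twoT}) gives $e_0+2e_2=\Oh(R^{-1})$. \epf

The constant $\eta$ enters through the commutator of two shear deformations of the bulk. The first sum rule is thus a form of the relation between the edge dipole moment and the Hall viscosity, proposed on physical grounds in \cite{Ha09,PH14,CFTW14}.

\begin{lemma}\label{L7}
Fix $k\ge1$, and let $V(r)=R^2v(r^2/R^2)$ with $v$ a real polynomial. Then
\begin{align}
s_k&:=\|P_k\Psi\|^2=\frac km-\frac{\tau k^2(k^2-1)}{2R^3}+\Oh(R^{-4}),\label{sk}\\
\omega_k&=k\omega_1-\frac{3m\tau v''}{4}\,\frac{k(k^2-1)}{R^3}+\Oh(R^{-4}),\label{omk}\\
\omega_1&=v'+\frac{md}{R^2}(2v''+v''')+\frac{m\tau}{R^3}(3v'''+v'''')+\Oh(R^{-4}),\label{om1}
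\end{align}
where the derivatives of $v$ are evaluated at $1$.
\end{lemma}

\pf Put $A=1$ in (\ref{br}), so that $G_1=k(x^kB)'$ and $G_2=k(k-1)(x^kB)''$. Substituting (\ref{sum}) in (\ref{two}) with $B=1$ gives (\ref{sk}). For general $B$, with $B$ and its derivatives on the right evaluated at $1$, we find
\begin{align}
\la[P_k^*,D[z^kB]]\ra&=s_kB+\frac{kd}{R^2}\big((k+1)B'+B''\big)\nonumber\\
&\qquad+\frac{k\tau}{R^3}\big(\tfrac32(k+1)B''+B'''\big)+\Oh(R^{-4}),\label{e1}\\
\la[P_k^*,\Theta[z^kB]]\ra&=-kdB-\frac{3k\tau}{2R}\big(\tfrac12(k+1)B+B'\big)+\Oh(R^{-2}).\label{e2}
\end{align}
Now $K=R^2D[v]$ and $s_k\omega_k=\la[P_k^*,[K,P_k]]\ra$. By (\ref{DD}),
$$
[K,P_k]=kD[z^kv']+k(k-1)R^{-2}\Theta[z^kv'']+\cdots .
$$
Each omitted term has the form $R^{-3}X[g]$ with $X$ of odd spin, or $R^{-j}X[g]$ with $j\ge4$. By (\ref{DX}) and (\ref{avg}), $\la[P_k^*,X[g]]\ra$ is always $\Oh(1)$, and it is $\Oh(R^{-1})$ for odd spin. So the omitted terms contribute $\Oh(R^{-4})$. Using (\ref{e1}) with $B=v'$ and (\ref{e2}) with $B=v''$, we obtain
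\begin{align}
s_k\omega_k={}&ks_kv'+\frac{k^2d}{R^2}\Big((k+1)v''+v'''-(k-1)v''\Big)\nonumber\\
&+\frac{k^2\tau}{R^3}\Big(3v'''+v''''-\tfrac34(k^2-1)v''\Big)+\Oh(R^{-4}).\label{cancel}
\end{align}
Dividing by (\ref{sk}) gives (\ref{omk}) and (\ref{om1}). \epf

The first line of (\ref{cancel}) explains the absence of Benjamin--Ono dispersion. The double layer produces the term $(k+1)v''$, which alone would add a multiple of $k^2/R^2$ to $\omega_k$. The bulk constant $\eta$ produces $-(k-1)v''$, and the sum of the two does not depend on $k$.

\subsection{Cumulants}
Consider any iterated commutator of $j\ge2$ operators $D[f_1],\dots,D[f_j]$, and let $G$ be the corresponding iterated bracket $\{\ ,\ \}_1$ of the $f_a$. The average of the commutator is
\begin{equation}\label{power}
R^{4-2j}\rho_b\int_{|z|<1}G\,d^2z+\Oh(R^{2-2j}).
\end{equation}
By the Jacobi identity it suffices to check this for commutators nested as in (\ref{nest}). For these, Lemma \ref{L2} shows that each step supplies a factor $R^{-2}$ or smaller, and that every term other than $D[G]$ carries at least one more such factor. Now apply (\ref{one}) and (\ref{avg}).

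Define cumulants $\la X_1;\dots;X_j\ra$ by writing moments as sums over set partitions, with the order of the operators retained in each block. Two properties follow by induction from this definition. Exchanging two neighbouring entries changes the cumulant by the one in which they are replaced by their commutator. For $j\ge2$, the cumulant vanishes if $\Psi$ is an eigenvector of the last entry.

Suppose each $X_a$ changes the level by a definite amount. The cumulant vanishes unless these amounts add to zero. In that case some $X_a$ does not raise the level, so by (\ref{levels}) it has $\Psi$ as an eigenvector. Moving it to the right and repeating, we see that \emph{the cumulant is a finite sum of averages of iterated commutators of $X_1,\dots,X_j$}. In particular, cumulants of four or more operators $P_k,P_k^*$ are $\Oh(R^{-4})$. For three of them (\ref{power}) gives, with $n=k+l$ and $G=kln(n-1)x^{n-2}$,
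\begin{equation}\label{c3}
\la P_{k+l}^*;P_k;P_l\ra=\la[[P_{k+l}^*,P_k],P_l]\ra=\frac{kl(k+l)}{mR^2}+\Oh(R^{-4}).
\end{equation}

\section{Surface tension from the edge density}\label{S5}
We first use (\ref{gval}) to compute the second difference of the free energy.

\begin{lemma}\label{L8}
We have $\epsilon_N^2\ge cR^{-m}$, and
\begin{equation}\label{rec}
\log\frac{Z_NZ_{N+2}}{Z_{N+1}^2}=m\log\big(m(N+1)\big)+\frac{\pi m^2\sigma_N}{2R^3}+\Oh(N^{-2}).
\end{equation}
\end{lemma}

\pf By (\ref{hj}), the logarithm of the formal power series $\sum_j\|h_j\Psi\|^2x^j$ is a sum of cumulants of the $P_k^*$ and $P_k$. According to (\ref{sk}) and (\ref{c3}) it equals
$$
-m\log(1-x)-\frac{m^2}{R^2}\frac{x^2}{(1-x)^2}-\frac{m^2\tau}{2R^3}\frac{3x^2-x^3}{(1-x)^3},
$$
up to $\Oh(R^{-4})$ in each coefficient. Here we used $\sum_{k\ge1}(k^2-1)x^k=(3x^2-x^3)/(1-x)^3$. Exponentiating, we find for each fixed $j\ge0$
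\begin{align}
\frac{g(j)}{\epsilon_N^2}={}&\binom{j+m-1}{m-1}-\frac{m^2}{R^2}\binom{j+m-1}{m+1}\nonumber\\
&-\frac{m^2\tau}{2R^3}\bigg(3\binom{j+m}{m+2}-\binom{j+m-1}{m+2}\bigg)+\Oh(R^{-4}).\label{gpoly}
\end{align}
The explicit part is a polynomial in $j$ of degree at most $m+2$.

By (\ref{interp}), $g(-m)$ equals the polynomial extrapolation of $g(0),\dots,g(J-1)$, up to $\Oh(R^{-J})$. By Lemma \ref{L5} we can fix $J>m+2$ so large that this error is $\Oh(\epsilon_N^2R^{-4})$. Hence (\ref{gpoly}) also holds at $j=-m$. Since $\binom{-1}a=(-1)^a$ and $m$ is odd, (\ref{gval}) gives
$$
\frac{R^{2m}Z_{N+1}^2}{Z_NZ_{N+2}}=1-\frac{m^2}{R^2}-\frac{m^2\tau}{2R^3}+\Oh(R^{-4}),
$$
which is (\ref{rec}). Substituting in the definition of $\epsilon_N$ shows that $\log(\epsilon_{N+1}^2/\epsilon_N^2)=-m/2N+\Oh(N^{-3/2})$. Thus $N^{m/2}\epsilon_N^2$ has a positive limit. \epf

\begin{lemma}\label{L9}
We have $\sigma_{N+1}-\sigma_N=\Oh(N^{-3/2})$.
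\end{lemma}

\pf For $r>0$ let
$$
X=\big[\tilde\psi(R),\,U_0(r)-\tfrac12U_1(r)-\tfrac12U_{-1}(r)\big]
=\frac1{2\pi}\int_{-\pi}^\pi(1-\cos\varphi)\,[\tilde\psi(R),D(re^{i\varphi})]\,d\varphi .
$$
By Lemma \ref{L1}, the anticommutator of $[\tilde\psi(z_1),D(z_2)]$ with $[\tilde\psi(z_3),D(z_4)]^*$ decays exponentially in $|z_1-z_2|$, in $|z_3-z_4|$, and in the distance between the two pairs. It therefore decays exponentially in the diameter of the four points. Using (\ref{geom}) and $\int\varphi^2e^{-cR|\varphi|}d\varphi=\Oh(R^{-3})$, we see that (\ref{anti}) holds with $A=CR^{-6}e^{-c|r-R|}$. By (\ref{ope}) and Lemma \ref{L8},
$$
\epsilon_N^{-1}\la\Psi_N,X\Psi_{N+1}\ra=\Oh(R^{-3}e^{-c|r-R|}).
$$

The left side can be computed exactly. We have
$$
\la\Psi_N,\tilde\psi(R)p_1\Psi_{N+1}\ra=R\epsilon_N,\qquad
\la p_1\Psi_N,\tilde\psi(R)\Psi_{N+1}\ra=-\frac{mN}R\epsilon_N,
$$
because $[\psi_0(R),p_1]=R\psi_0(R)$ and $h_1=-mp_1/R$. By (\ref{ring}) the left side is therefore
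$$
\rho_{N+1}(r)-\rho_N(r)+\frac{R}{4(N+1)}\rho_{N+1}'(r)+\frac m{4R}\rho_N'(r).
$$
Let $2\varepsilon=\sqrt{m(N+1)}-\sqrt{mN}$. The coefficients of both derivatives equal $\varepsilon+\Oh(R^{-3})$, so by Lemma \ref{L3}
\begin{equation}\label{shift}
\rho_{N+1}-\rho_N+\varepsilon(\rho_{N+1}'+\rho_N')=\Oh(R^{-3}e^{-c|r-R|}).
\end{equation}

Put $y=r-R-\varepsilon$. In the integrations by parts below, the boundary terms at $r=0$ are $\Oh(e^{-cR})$ by (\ref{rho}), and we omit them. From (\ref{sigN}),
\begin{align*}
\frac{\sigma_{N+1}-\sigma_N}4&=-\frac13\int(y-\varepsilon)^3\rho_{N+1}'\,dr+\frac13\int(y+\varepsilon)^3\rho_N'\,dr\\
&=\int y^2\big(\rho_{N+1}-\rho_N+\varepsilon(\rho_{N+1}'+\rho_N')\big)dr+\varepsilon^2\int(\rho_{N+1}-\rho_N)\,dr+\Oh(\varepsilon^3).
\end{align*}
By (\ref{shift}), the first integral in the last line is $\Oh(R^{-3})$ and the second is $\Oh(\varepsilon)$. \epf

These two lemmas identify the surface tension.

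\begin{thm}\label{T1}
Let $m=3$, or let $m$ be any odd integer for which (\ref{gap}) holds. Then the moments (\ref{sigN}) have a limit $\sigma$, with $\sigma_N=\sigma+\Oh(N^{-1/2})$, and there is a constant $\beta f$ such that
$$
\beta F_N=N\beta f+2\pi R\,\sigma+\Oh(\log N).
$$
\end{thm}

\pf The first statement follows by summing Lemma \ref{L9}. The second difference of $\Gamma N^2(\frac12\log R-\frac38)$, centred at $N+1$, is $m\log(m(N+1))+\Oh(N^{-2})$. That of $2\pi R\sigma$ is $-\pi m^2\sigma/2R^3+\Oh(N^{-2})$. By (\ref{FN}) and (\ref{rec}), the second difference of $\beta F_N-2\pi R\sigma$ is therefore $\Oh(N^{-2})$. Summing twice gives the result. \epf

From now on we may replace $\tau$ by $\pi\sigma$ in Lemma \ref{L7}.

\section{Edge spectrum and dispersion law}\label{S6}
\subsection{Fixed angular momentum}
We call the trap \emph{slowly varying} if $V(r)=R^2v(r^2/R^2)$, where $v$ is a fixed real measurable function on $[0,\infty)$ which is bounded by a polynomial in absolute value and is smooth near $1$.

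Let $a_k,a_k^*$, $k\ge1$, be boson operators with $[a_k,a_l^*]=k\delta_{kl}$. Let $\mathcal B_n$ be the subspace of their Fock space on which $\sum_ka_k^*a_k=n$, and put
$$
W=\frac12\sum_{k,l\ge1}\big(a_{k+l}^*a_ka_l+a_k^*a_l^*a_{k+l}\big).
$$

\begin{thm}\label{T2}
Let $m=3$, or let $m$ be any odd integer for which (\ref{gap}) holds. Fix $n$. For large $N$ there is a unitary map $\mathcal U$ from $\mathcal B_n$ onto the $N$-particle zero modes of level $n$ such that, for every slowly varying trap,
\begin{equation}\label{Heff}
\mathcal U^*(K-E_0)\,\mathcal U=n\omega_1+\frac{\sqrt m\,v''(1)}{R^2}\,W-\frac{3\pi m\sigma v''(1)}{4R^3}\sum_{k\ge1}(k^2-1)a_k^*a_k+\Oh(R^{-4}).
\end{equation}
Here $\sigma$ is the surface tension of Theorem \ref{T1}, and the implied constant depends on $n$ and $v$. Moreover (\ref{omk}) and (\ref{om1}) hold for every slowly varying trap, with $\tau=\pi\sigma$.
\end{thm}

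\pf Define $\iota$ on $\mathcal B_n$ by
$$
\iota\,a_{k_1}^*\cdots a_{k_j}^*|0\ra=m^{j/2}P_{k_1}\cdots P_{k_j}\Psi .
$$
It maps onto level $n$. Expand the inner products of these vectors in cumulants. By (\ref{sk}) the pairings reproduce Wick's rule up to $\Oh(R^{-3})$, and all higher cumulants are $\Oh(R^{-2})$. Hence $\iota^*\iota=1+\Oh(R^{-2})$, and we take $\mathcal U=\iota(\iota^*\iota)^{-1/2}$.

All the assertions are linear in $v$. If $v$ is affine then $K-E_0=nv'$ exactly. So it suffices to treat two cases: $v$ a polynomial with $v'(1)=0$, and $v=\Oh(|x-1|^7)$ near $1$. In both we expand the matrix elements of $\iota^*K'\iota$ in cumulants, where $K'=K-E_0$. The cumulant containing $K'$ vanishes unless it has at least three entries.

In the first case (\ref{power}) shows that this cumulant is $\Oh(R^{-4})$ if it has five or more entries. With three entries, Lemma \ref{L7} gives
\begin{equation}\label{k3}
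\la P_k^*;K';P_k\ra=s_k\omega_k=\frac km\,\omega_k+\Oh(R^{-4}),\qquad\omega_k=\Oh(R^{-2}).
\end{equation}
With four entries it is, up to complex conjugation, of the form
\begin{align*}
\la P_{k+l}^*;K';P_k;P_l\ra={}&\la[P_{k+l}^*,[[K,P_k],P_l]]\ra\\
&+\la[[P_{k+l}^*,P_k],[K,P_l]]\ra+\la[[P_{k+l}^*,P_l],[K,P_k]]\ra .
\end{align*}
We evaluate these terms by (\ref{power}) and (\ref{br}). The leading parts of the last two are proportional to $v'(1)=0$. In the first, $\{\{v,z^k\}_1,z^l\}_1=klz^{k+l}v''$. Thus
\begin{equation}\label{k4}
\la P_{k+l}^*;K';P_k;P_l\ra=\frac{kl(k+l)v''(1)}{mR^2}+\Oh(R^{-4}).
\end{equation}
Since (\ref{k3}) and (\ref{k4}) are $\Oh(R^{-2})$, the remaining operators may be paired by Wick's rule, with a total error $\Oh(R^{-4})$. As $\la0|a_{k+l}Wa_k^*a_l^*|0\ra=kl(k+l)$, we conclude that
$$
\iota^*K'\iota=\sum_k\frac{\omega_k}k\,a_k^*a_k+\frac{\sqrt m\,v''(1)}{R^2}\,W+\Oh(R^{-4}).
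$$
This operator is $\Oh(R^{-2})$, so replacing $\iota$ by $\mathcal U$ changes it by $\Oh(R^{-4})$. Now (\ref{omk}) gives (\ref{Heff}).

In the second case $|V(r)|\le CR^{-5}(1+|r-R|)^C$. The cumulant containing $K'$ is a finite sum of integrals of a kernel $\kappa_j$ against $V$ and fixed powers of $z_a/R$ or $\bar z_a/R$. By Lemma \ref{L4} each integral is $\Oh(R\cdot R^{-5})$. The other cumulants are bounded. Hence $K'=\Oh(R^{-4})$ on every fixed level, and all the assertions hold. \epf

Under the identification $a_k^*=p_k$, $a_k=k\,\partial/\partial p_k$, the operator $W$ becomes the cut-and-join operator on symmetric functions. Its eigenvectors are the Schur functions, and the eigenvalue for a partition $\lambda$ is the sum of $j-i$ over the boxes $(i,j)$ of $\lambda$ \cite{Go94}. This gives the following spectrum, which has the free fermion form used in \cite{NC23b}.

\begin{cor}
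Under the hypotheses of Theorem \ref{T2}, the eigenvalues of $K$ at level $n$ are labelled by the partitions $\lambda$ of $n$, and
$$
E_\lambda=E_0+n\omega_1+\frac{v''(1)}{\sqrt m\,N}\sum_{(i,j)\in\lambda}(j-i)+\Oh(N^{-3/2}).
$$
\end{cor}

\subsection{Finite wave number}
A wave of fixed wavelength has $k$ proportional to $R$, which the expansions above do not cover. We reach this regime by analyticity in $k/R$.

\begin{thm}\label{T3}
Let $m=3$, or let $m$ be any odd integer for which (\ref{gap}) holds. There is $c>0$ such that the following hold for large $N$, uniformly in $1\le k\le cR$.

\smallskip\noindent
{\rm(a)} Let $V(r)=b_0+b_1r^2+V_1(r)$ be real, where $V_1$ is measurable and $|V_1(r)|\le A(1+|r-R|)^p$. The trap may depend on $N$, provided $A$ and $p$ are fixed. Then
$$
\omega_k=k\omega_1+\Oh(k^3/R^3).
$$

\noindent
{\rm(b)} For a slowly varying trap, and with $\sigma$ the surface tension of Theorem \ref{T1},
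$$
\omega_k=k\omega_1-\frac{3\pi m}4\,\sigma\,v''(1)\,\frac{k(k^2-1)}{R^3}+\Oh(k^4/R^4).
$$
\end{thm}

\pf The harmonic part of $V$ adds exactly $kb_1$ to $\omega_k$, so we may take $V=V_1$. Let $\Lambda$ denote the set of configurations whose points lie within $R/4$ of each other and of the circle $|z|=R$. Using the principal logarithm, define
\begin{align*}
S_2(\zeta)&=\frac1R\int_\Lambda e^{R\zeta\log(\bar z_1z_2/R^2)}\,\kappa_2(z_1,z_2)\,d^2z_1d^2z_2,\\
S_3(\zeta)&=\frac1R\int_\Lambda e^{R\zeta\log(\bar z_1z_3/R^2)}\,V(|z_2|)\,\kappa_3(z_1,z_2,z_3)\,d^2z_1d^2z_2d^2z_3 .
\end{align*}
On $\Lambda$ we have $R|\log(\bar z_1z_a/R^2)|\le C(||z_1|-R|+|z_1-z_a|)$. By Lemma \ref{L4}, both functions are analytic and uniformly bounded on a fixed disk about $0$.

Write $\approx$ for equality up to $\Oh(e^{-cR})$. For integers $0\le k\le cR$ we have $|z/R|^k\le e^{k||z|-R|/R}$, so at $\zeta=k/R$ Lemma \ref{L4} lets us remove the restriction to $\Lambda$. This gives $S_2(0)\approx S_3(0)\approx0$, since $\int D(z)\,d^2z=N$, and
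\begin{equation}\label{Sk}
RS_2(k/R)\approx s_k,\qquad RS_3(k/R)\approx s_k\omega_k\qquad(1\le k\le cR).
\end{equation}

We need two further relations. First, on $\Lambda$,
$$
\log(\bar z_1z_3/R^2)=\log(\bar z_1z_2/R^2)+\log(z_3/z_2).
$$
The first term does not involve $z_3$ and the second does not involve $z_1$. The integral of $\kappa_3$ over the plane in either of these variables is zero. Hence $S_3'(0)\approx0$. Since $s_1=1/m$, it follows from (\ref{Sk}) that $R\omega_1$ is bounded.

Second, consider $\zeta=-1/R$. The operator $Y=\int_{||z|-R|<R/4}(R/\bar z)D(z)\,d^2z$ raises the level by one. By (\ref{levels}), $Y^*\Psi=0$ and $KY\Psi=(E_0+\omega_1)Y\Psi$. Therefore
\begin{align*}
RS_2(-1/R)&\approx\la[Y,Y^*]\ra=-\|Y\Psi\|^2,\\
RS_3(-1/R)&\approx\la[Y,[K,Y^*]]\ra=\omega_1\|Y\Psi\|^2 .
\end{align*}

Up to exponentially small errors, the bounded analytic function $S_3(\zeta)-R\omega_1\zeta S_2(\zeta)$ thus has a double zero at $0$ and zeros at $\pm1/R$. By (\ref{interp}),
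$$
S_3(\zeta)-R\omega_1\zeta S_2(\zeta)\approx\zeta^2(\zeta^2-R^{-2})\,\xi(\zeta),
$$
with $\xi$ analytic and bounded. Interpolation at $0$ and $1/R$ shows similarly that $S_2(\zeta)=\zeta/m+\Oh(\zeta^2)$ for $1/R\le\zeta\le c$. After decreasing $c$, (\ref{Sk}) gives
\begin{equation}\label{last}
\omega_k-k\omega_1=m\,\xi(0)\,\frac{k(k^2-1)}{R^3}+\Oh(k^4/R^4),
\end{equation}
which proves (a).

A slowly varying trap satisfies the hypothesis of (a), as one sees by subtracting $v(1)+v'(1)(x-1)$ from $v$. By Theorem \ref{T2} we may compare (\ref{last}) with (\ref{omk}) at $k=2$. This shows that $\xi(0)=-\frac34\pi\sigma v''(1)+\Oh(1/R)$, and (b) follows. \epf

\subsection{Comparison with numerical results}
In \cite{NC23}, with $l_B=1$, the cubic term of the dispersion is written $-\beta_\nu\tilde c_0q^3$, where $\tilde c_0=V''(R)-V'(R)/R$. In our units $\tilde c_0=4v''(1)$. After the change of units, (\ref{Heff}) is the Hamiltonian \cite[eq.~(14)]{NC23} without its driving term, with the velocity fixed by $\omega_1$ and with
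\begin{equation}\label{beta}
\beta_\nu=\frac{3\pi m}2\,\sigma l_B=\frac34\sqrt{2\pi m}\;\frac{\sigma}{\sqrt{\rho_b}} .
\end{equation}
The two sides of (\ref{beta}) have been estimated independently. The simulations of edge dynamics in \cite{NC23} were summarized by the fit $\beta_\nu\simeq\pi(m-1)/8$. The surface tension was extracted in \cite{CFTW15} from exact plasma free energies with $N\le14$. Table \ref{tab} compares the two. For $m=3$ they agree to within $4\%$. We include the bosonic case $m=2$, which our proofs do not cover, because most of the simulations in \cite{NC23} were done there.

\begin{table}[htbp]
\centering
\begin{tabular}{|c||c|c|}
\hline
$\Gamma=2m$ & 4 & 6\\
\hline
$\sigma/\sqrt{\rho_b}$, soft disk \cite{CFTW15} & 0.1459 & 0.2328\\
$\sigma/\sqrt{\rho_b}$, soft cylinder \cite{CFTW15} & 0.1465 & 0.2350\\
\hline
$\beta_\nu$ from (\ref{beta}), disk data & 0.388 & 0.758\\
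$\beta_\nu$ from (\ref{beta}), cylinder data & 0.390 & 0.765\\
$\beta_\nu$, fit of \cite{NC23} & 0.393 & 0.785\\
\hline
\end{tabular}
\caption{The dispersion constant from plasma free energies and from simulated edge dynamics.}
\label{tab}
\end{table}

\appendix
\makeatletter
\def\@seccntformat#1{Appendix\ \csname the#1\endcsname\quad}
\makeatother

\section{}\label{AA}
Here we prove Lemma \ref{L1}. The argument is that of \cite{HK06}, applied to a continuum Lieb--Robinson bound of the kind obtained in \cite{GNRS20,BD25}.

Resolving the identity for the centre of mass of a pair into coherent states gives
\begin{equation}\label{Hb}
H=\sum_a\int b_a(z)^*b_a(z)\,d^2z .
\end{equation}
The sum runs over odd $a<m$. The operator $b_a$ is a constant multiple of the annihilator of the pair state $(z_1-z_2)^a$, so it is quadratic in $\psi_0,\dots,\psi_{m-2}$. Note that $b_a(z)\Pi=0$.

Call an operator \emph{elementary} if it is an even or an odd polynomial in finitely many $\psi_l,\psi_l^*$. Write $A_t=e^{itH}Ae^{-itH}$. Let $[\ ,\ ]_\pm$ be the anticommutator if both entries are odd, and the commutator otherwise. We claim that for elementary $A,B$
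\begin{equation}\label{LR}
\|[A(z)_t,B(w)_{t'}]_\pm\|\le Ce^{C(|t|+|t'|)-|z-w|}.
\end{equation}
By the Leibniz rule it suffices to take $t'=0$ and $A,B$ in the set $\{\psi_l,\psi_l^*:l\le J\}$, with a fixed $J\ge m$. Let $N_t(z,w)$ be the maximum of the left side over this set. The overlaps of translated orbitals give $N_0(z,w)\le Ce^{-|z-w|^2/4}$. By (\ref{Hb}), $[H,A(z)]$ is therefore an integral over $z'$ of cubic monomials in the $\psi_l(z'),\psi_l(z')^*$, $l\le J$, with coefficients $\Oh(e^{-|z-z'|^2/4})$. As $H$ is bounded for each particle number, we may differentiate in $t$. For $t\ge0$ we obtain
$$
N_t(z,w)\le N_0(z,w)+C\int_0^t\!\int e^{-|z-z'|^2/4}N_{t_1}(z',w)\,d^2z'\,dt_1 ,
$$
and likewise for $t\le0$. Iterating, and using $N_t\le2$ to bound the remainder, gives (\ref{LR}).

For $s\ge1$ let $A^{(s)}=(4\pi s)^{-1/2}\int e^{-t^2/4s}A_t\,dt$. Then $A^{(s)}\Pi=e^{-sH^2}A\Pi$ and $\Pi A^{(s)}=\Pi Ae^{-sH^2}$. By (\ref{gap}),
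\begin{equation}\label{filt}
A^{(s)}\Pi=\Pi A\Pi+\Oh(e^{-\gamma^2s}),\qquad \Pi A^{(s)}=\Pi A\Pi+\Oh(e^{-\gamma^2s}).
\end{equation}
Together with (\ref{LR}) this yields
$$
\|[\Pi A(z)\Pi,\Pi B(w)\Pi]_\pm\|\le Ce^{-\gamma^2s}+Ce^{Cs-|z-w|}.
$$
Taking $s$ to be a small multiple of $|z-w|$ proves Lemma \ref{L1} for large $|z-w|$. For bounded $|z-w|$ the lemma is trivial.

\section{}\label{AB}
Here we prove Lemma \ref{L2}. The powers of $R$ come only from rescaling $f$ and $g$, so we set $R=1$.

Let $X$ be a field of spin $s$. The norm of $[D(w'),[D(w),X]]$ is $\Oh(e^{-c|w|})$, and it is also $\Oh(e^{-c|w'|}+e^{-c|w'-w|})$. Hence $\delta_\alpha X$ is local. Similarly, for a polynomial state $\Phi$ the norm of $[D(z+w),X(z)]\Phi$ is $\Oh(e^{-c|w|})$, and it is also $\Oh(\|X(z)\Phi\|+\|D(z+w)\Phi\|)$. The same holds with $X^*$. So $\delta_\alpha X$ is a field, and its spin is read off from $e^{i\theta L}D(w)e^{-i\theta L}=D(e^{-i\theta}w)$.

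Taylor expansion of $f$ about $z$ gives
$$
[D[f],X(z)]=\sum_\alpha\partial^\alpha f(z)\,(\delta_\alpha X)(z).
$$
On the $N$-particle sector the operators $D[1]$, $D[z]$, $D[\bar z]$, $D[|z|^2]$ are $N$, $p_1$, $p_1^*$, $L+N$. Hence $\delta_{(0,0)}X=0$ and $\delta_{(1,1)}X=sX$, while the terms with $|\alpha|=1$ add up to $\partial f\,\bar\partial X(z)-\bar\partial f\,\partial X(z)$. Multiplying by $g$ and integrating these two terms by parts gives (\ref{DX}).

For (\ref{DD}), let $\hat f=\pi^{-1}\int f(z)\psi_0(z)^*\psi_0(z)\,d^2z$, so that $D[f]=\Pi\hat f\Pi$. Then
\begin{equation}\label{split}
[D[f],D[g]]=\Pi[\hat f,\hat g]\Pi-\Pi\hat f(1-\Pi)\hat g\Pi+\Pi\hat g(1-\Pi)\hat f\Pi .
\end{equation}
On one particle, the monomial $\bar z^az^b$ acts as the operator $\partial^az^b$. Reordering a product of two such operators gives
$$
\Pi[\hat f,\hat g]\Pi=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,D[\{f,g\}_j],
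$$
which has the required form.

For the other two terms of (\ref{split}) we use (\ref{Hb}), $b_a(z)\Pi=0$, and Taylor expansion of $g$. These give
$$
H\hat g\Pi=\sum_\alpha\int\partial^\alpha g(z)\,Y_\alpha(z)\Pi\,d^2z,\qquad
Y_\alpha=\frac1{\alpha!}\sum_ab_a^*\big[b_a,\widehat{w^\alpha}\big].
$$
Each $Y_\alpha$ is elementary, raises $L$ by $\alpha_1-\alpha_2$, and satisfies $\Pi Y_\alpha=0$. If $w^\alpha$ is one of $1,w,\bar w,w^2,w\bar w$, then $\widehat{w^\alpha}$ preserves the zero modes, and so $Y_\alpha\Pi=0$. Only $\alpha=(0,2)$ and $|\alpha|\ge3$ remain. With $H^{-1}$ the inverse of $H$ on $\mathcal L^\perp$, and with both indices restricted in this way,
\begin{equation}\label{virt}
\Pi\hat f(1-\Pi)\hat g\Pi=\sum_{\alpha,\alpha'}\iint\overline{\partial^\alpha\bar f(z)}\;\partial^{\alpha'}g(z+w)\;T_zM_{\alpha\alpha'}^wT_z^*\,d^2w\,d^2z,
\end{equation}
where $M^w_{\alpha\alpha'}=\Pi Y_\alpha^*H^{-2}Y_{\alpha'}(w)\Pi$. We claim that
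\begin{equation}\label{Mb}
\|M^w_{\alpha\alpha'}\|\le Ce^{-c|w|},\qquad \|[D(w'),M^w_{\alpha\alpha'}]\|\le Ce^{-c|w|-c|w'|}.
\end{equation}

To see this, let $Y$ be $Y_\alpha$ or $Y_{\alpha'}(w)$, and for $s\ge1$ put
$$
Y^{[s]}=\frac1{2i}\int{\rm sgn}(t)\,{\rm erfc}\big(|t|/2\sqrt s\big)\,Y_t\,dt .
$$
The weight is bounded by $e^{-t^2/4s}$, and its integral against $e^{itE}$ is $(1-e^{-sE^2})/E$. Therefore $\|Y^{[s]}\|\le C\sqrt s$, $\Pi Y^{[s]}=0$, and $Y^{[s]}\Pi=H^{-1}Y\Pi+\Oh(e^{-\gamma^2s})$. With $B=(Y_\alpha^{[s]})^*$ and $B'=Y_{\alpha'}(w)^{[s]}$ it follows that
$$
M^w_{\alpha\alpha'}=\Pi BB'\Pi+\Oh(e^{-\gamma^2s})=\Pi[B,B']\Pi+\Oh(e^{-\gamma^2s}).
$$
By (\ref{filt}) with $A=\pi^{-1}\psi_0^*\psi_0$, we also have
$$
[D(w'),M^w_{\alpha\alpha'}]=\Pi[A(w')^{(s)},BB']\Pi+\Oh(se^{-\gamma^2s}).
$$
Now apply (\ref{LR}). In the first formula take $s$ to be a small multiple of $|w|$, and in the second a small multiple of $\min(|w'|,|w'-w|)$. This gives exponential decay in these two quantities, and (\ref{Mb}) follows.

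Finally, expand $\partial^{\alpha'}g(z+w)$ in (\ref{virt}) in powers of $w$ and $\bar w$. By (\ref{Mb}) the resulting operators $\int w^{\alpha''}M^w_{\alpha\alpha'}\,d^2w$ are local. They are fields, because $\|Y_\alpha(z)\Phi\|$ has Gaussian decay for polynomial $\Phi$. The spin of each is the number of derivatives $\partial$ minus the number of derivatives $\bar\partial$ which fall on $f$ and $g$. Every term has at least four derivatives. The only one with exactly four is $\partial^2f\,\bar\partial^2g$ times the spin zero field $M=\int M^w_{(0,2),(0,2)}\,d^2w$. Substituting in (\ref{split}) proves (\ref{DD}), with $\Theta=M-\frac12D$.

\begin{thebibliography}{99}

\bibitem{BD25}
S.~Bachmann and G.~De Nittis, \emph{Lieb--Robinson bounds in the continuum via localized frames}, Ann. Henri Poincar\'e \textbf{26} (2025), 1--40.

\bibitem{BBNY19}
R.~Bauerschmidt, P.~Bourgade, M.~Nikula and H.-T. Yau, \emph{The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem}, Adv. Theor. Math. Phys. \textbf{23} (2019), 841--1002.

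\bibitem{CFTW14}
T.~Can, P.J. Forrester, G.~T\'ellez and P.~Wiegmann, \emph{Singular behavior at the edge of Laughlin states}, Phys. Rev. B \textbf{89} (2014), 235137.

\bibitem{CFTW15}
T.~Can, P.J. Forrester, G.~T\'ellez and P.~Wiegmann, \emph{Exact and asymptotic features of the edge density profile for the one component plasma in two dimensions}, J. Stat. Phys. \textbf{158} (2015), 1147--1180; arXiv:1310.3130.

\bibitem{CTZ96}
A.~Cappelli, C.A. Trugenberger and G.R. Zemba, \emph{$W_{1+\infty}$ dynamics of edge excitations in the quantum Hall effect}, Ann. Phys. \textbf{246} (1996), 86--120.

\bibitem{DRR12}
J.~Dubail, N.~Read and E.H. Rezayi, \emph{Edge-state inner products and real-space entanglement spectrum of trial quantum Hall states}, Phys. Rev. B \textbf{86} (2012), 245310.

\bibitem{FBS18}
R.~Fern, R.~Bondesan and S.H. Simon, \emph{Effective edge state dynamics in the fractional quantum Hall effect}, Phys. Rev. B \textbf{98} (2018), 155321; arXiv:1805.04108.

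\bibitem{GNRS20}
M.~Gebert, B.~Nachtergaele, J.~Reschke and R.~Sims, \emph{Lieb--Robinson bounds and strongly continuous dynamics for a class of many-body fermion systems in $\mathbb R^d$}, Ann. Henri Poincar\'e \textbf{21} (2020), 3609--3637.

\bibitem{GMP86}
S.M. Girvin, A.H. MacDonald and P.M. Platzman, \emph{Magneto-roton theory of collective excitations in the fractional quantum Hall effect}, Phys. Rev. B \textbf{33} (1986), 2481--2494.

\bibitem{Go94}
I.P. Goulden, \emph{A differential operator for symmetric functions and the combinatorics of multiplying transpositions}, Trans. Amer. Math. Soc. \textbf{344} (1994), 421--440.

\bibitem{Ha83}
F.D.M. Haldane, \emph{Fractional quantization of the Hall effect: a hierarchy of incompressible quantum fluid states}, Phys. Rev. Lett. \textbf{51} (1983), 605--608.

\bibitem{Ha09}
F.D.M. Haldane, \emph{``Hall viscosity'' and intrinsic metric of incompressible fractional Hall fluids}, arXiv:0906.1854.

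\bibitem{HK06}
M.B. Hastings and T.~Koma, \emph{Spectral gap and exponential decay of correlations}, Commun. Math. Phys. \textbf{265} (2006), 781--804.

\bibitem{La83}
R.B. Laughlin, \emph{Anomalous quantum Hall effect: an incompressible quantum fluid with fractionally charged excitations}, Phys. Rev. Lett. \textbf{50} (1983), 1395--1398.

\bibitem{LS18}
T.~Lebl\'e and S.~Serfaty, \emph{Fluctuations of two dimensional Coulomb gases}, Geom. Funct. Anal. \textbf{28} (2018), 443--508.

\bibitem{MG24}
G.M. Monteiro and S.~Ganeshan, \emph{Korteweg de-Vries dynamics at the edge of Laughlin state}, arXiv:2410.01730.

\bibitem{NC23}
A.~Nardin and I.~Carusotto, \emph{Linear and nonlinear edge dynamics of trapped fractional quantum Hall droplets}, Phys. Rev. A \textbf{107} (2023), 033320; arXiv:2203.02539.

\bibitem{NC23b}
A.~Nardin and I.~Carusotto, \emph{Refermionized theory of the edge modes of a fractional quantum Hall cloud}, arXiv:2305.00291.

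\bibitem{OA26}
OpenAI, \emph{A Fock-space inequality and the Laughlin spectral gap}, preprint, 24 September 2026, \texttt{github.com/openai/math}.

\bibitem{PH14}
Y.~Park and F.D.M. Haldane, \emph{Guiding-center Hall viscosity and intrinsic dipole moment along edges of incompressible fractional quantum Hall fluids}, Phys. Rev. B \textbf{90} (2014), 045123.

\bibitem{Se23}
S.~Serfaty, \emph{Gaussian fluctuations and free energy expansion for Coulomb gases at any temperature}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{59} (2023), 1074--1142.

\bibitem{We90}
X.G. Wen, \emph{Chiral Luttinger liquid and the edge excitations in the fractional quantum Hall states}, Phys. Rev. B \textbf{41} (1990), 12838--12844.

\bibitem{Wi12}
P.~Wiegmann, \emph{Nonlinear hydrodynamics and fractionally quantized solitons at the fractional quantum Hall edge}, Phys. Rev. Lett. \textbf{108} (2012), 206810.

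\end{thebibliography}

\end{document}
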